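# Comparing Representations by SVM, Logistic and Multi-Class Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned representations are commonly compared through the linear probes trained on them. The GULP distance controls all ridge regression probes at once, and its authors asked for a counterpart for logistic regression and multi-class classification. We answer this question for risks and for predictions. For risks, the worst-case cost of exchanging two representations is one number $\delta$, up to a factor of two, for support vector machines (SVMs), logistic regression and their multi-class versions. Our main result is that a single linear map, chosen without labels, transfers all probes at cost $O(\delta\log(1/\delta))$, and that this order is optimal. The map solves a semidefinite program and can be learned at the dimension-free rate $n^{-1/2}$. For predictions, the worst case over all convex Lipschitz losses with any number of outputs is exactly the value of a semidefinite program.

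## 1 Introduction

Let $\mathcal X$ be a complete separable metric space and let $Q$ be the distribution of an input $X\in\mathcal X$. A *representation* is a measurable map $\Phi$ from $\mathcal X$ into the unit ball of a separable real Hilbert space $H$. Examples are a normalized layer of a neural network and the feature map of a bounded kernel. A *probe* with $m$ outputs is a bounded linear map $W:H\to\mathbb R^m$, and its prediction at $x$ is $W\Phi(x)$ (cf. Alain and Bengio, 2016). We write $\|W\|$ for the Hilbert–Schmidt norm and $|\cdot|$ for the Euclidean norm. A *contraction* is a linear map of operator norm at most one.

A *task* consists of a conditional label distribution $P(\cdot\,|\,x)$ and a measurable real-valued loss $L(x,y,t)$ that is Lipschitz continuous in $t\in\mathbb R^m$. We identify it with the function
$$\ell(x,t):=\int L(x,y,t)-L(x,y,0)\,P(dy\,|\,x).$$
Subtracting $L(x,y,0)$ makes moment conditions unnecessary (cf. Christmann et al., 2009). The *risk* of a predictor $f$ is $\mathcal R_\ell(f):=\mathbb E\,\ell(X,f(X))$, and the best risk that probes of norm at most $\rho$ can reach is
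$$\mathcal R_{\ell,\rho}(\Phi):=\inf_{\|W\|\le\rho}\mathcal R_\ell(W\Phi).$$
Throughout, $\Phi_1:\mathcal X\to H_1$ and $\Phi_2:\mathcal X\to H_2$ are two representations. We want to know, before seeing any labels, how much it can matter which one is used.

Popular similarity measures include centered kernel alignment (Kornblith et al., 2019) and the Procrustes distance. Ding et al. (2021) examined empirically how well they reflect the behavior of probes. Boix-Adserà et al. (2022) introduced GULP, a closed-form distance which bounds the difference between ridge regression probes uniformly over the labels. In their Section 5, they report that GULP fails to predict the behavior of logistic probes. They ask for a uniform bound over tasks such as logistic regression, multi-class classification and kernel ridge regression, and they raise the question of computing it in the absence of a closed form. Mukherjee and Sriperumbudur (2025) treated kernel ridge regression, and Harvey et al. (2024) interpreted several similarity measures through optimal linear readouts. Both works rely on quadratic objectives. For SVMs, there are upper bounds in terms of the difference between the two kernels (Cortes et al., 2010; Köhler and Christmann, 2021), but these do not determine the worst case for a given pair.

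A second way to compare representations is *stitching*: one fits a linear map $A$ and feeds $A\Phi_2$ to a predictor built for $\Phi_1$ (Lenc and Vedaldi, 2015; Bansal et al., 2021). Insulla et al. (2025) bound the resulting risk in terms of alignment. An accurate stitching map clearly makes $\Phi_2$ almost as useful as $\Phi_1$. The converse would be an analogue of the randomization theorem of Blackwell (1953) and Le Cam (1964), by which an experiment that is nearly as good as another in every decision problem can nearly simulate it. That theory has been applied to representations (van Rooyen and Williamson, 2014; Darrin et al., 2024). However, it concerns unrestricted decision rules and does not measure what is accessible to a linear probe.

Section 2 deals with risks. We show that the usual classification losses all lead, up to a factor of two, to the same *deficiency* $\delta$. We then prove the converse just described: the best stitching error $\sigma$ satisfies
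$$\delta\le\sigma\le 8\,\delta\ln(3/\delta),$$
and the logarithm is necessary. We also show how to compute and estimate these quantities. Section 3 deals with predictions, as GULP does, and determines the smallest bound that is valid for all convex Lipschitz losses. None of the bounds depends on the dimensions of $H_1$ and $H_2$ or on the number of classes.

Several known techniques enter the proofs. We use truncated Gaussian rounding (Nemirovski et al., 1999; Charikar and Wirth, 2004), the domination argument of Pietsch (1967), and a two-term version of the factorization lemma of Douglas (1966). Section 3 combines the representation of SVMs by bounded subgradients with the monotonicity of the subdifferential, as Köhler and Christmann (2021) do to compare different kernels. Turning such necessary conditions into an exact semidefinite program follows the performance estimation method (Drori and Teboulle, 2014; Taylor et al., 2017).

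## 2 Comparison of the risks of probes

### 2.1 Retraining for each task

For a loss $L$, we define the *deficiency*
$$\delta_L:=\sup_{P(\cdot|\cdot)}\ \sup_{\rho>0}\ \frac{\mathcal R_{\ell,\rho}(\Phi_2)-\mathcal R_{\ell,\rho}(\Phi_1)}{\rho}.$$
This is the smallest constant such that replacing $\Phi_1$ by $\Phi_2$ and retraining never costs more than $\rho\,\delta_L$. We are mainly interested in the following losses:

- the hinge loss $(1-yt)_+$ and the logistic loss $\ln(1+e^{-yt})$, with $y=\pm1$;
- the absolute loss $|y-t|$, with $y\in\mathbb R$;
- the cross-entropy loss $\ln\sum_l e^{t_l-t_y}$ and the multi-class hinge loss $\max_l(\mathbf 1_{l\ne y}+t_l-t_y)$, with $y\in\{1,\dots,m\}$.

For the last two losses, the supremum in $\delta_L$ also runs over all $m\ge2$.

Let $\mathcal B_m$ be the set of measurable $h:\mathcal X\to\mathbb R^m$ with $|h|\le1$. For bounded $h$ with components $h^{(l)}$, let $T_ih$ be the probe $v\mapsto\mathbb E[h(X)\langle\Phi_i(X),v\rangle]$. If $m=1$, we identify it with the vector $\mathbb E[h\Phi_i]\in H_i$. Then
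$$\langle W,T_ih\rangle=\mathbb E\langle h,W\Phi_i\rangle,\qquad \|T_ih\|\le\mathbb E|h|,\qquad \|T_ih\|^2=\sum_l\|T_ih^{(l)}\|^2. \tag{1}$$
We define
$$\delta_m:=\sup_{h\in\mathcal B_m}\big(\|T_1h\|-\|T_2h\|\big),\qquad \delta:=\delta_1,\qquad\delta_\infty:=\sup_m\delta_m,\qquad\Lambda:=\ln(3/\delta).$$
Thus $0\le\delta\le\delta_\infty\le1$ and $\Lambda>1$. Expressions such as $\delta\Lambda$ are read as $0$ if $\delta=0$.

**Theorem 2.1.** *Let $\Phi_1,\Phi_2$ be representations. If a loss $L$ with any number of outputs is $c$-Lipschitz with respect to the maximum norm, then $\delta_L\le c\,\delta$. Moreover,*
$$\delta_{\rm hinge}=\delta_{\rm absolute}=\delta,\qquad \tfrac12\delta\le\delta_{\rm logistic}\le\delta,$$
$$\tfrac1{\sqrt2}\,\delta\le\delta_{\text{cross-entropy}}\le2\delta,\qquad \sqrt2\,\delta\le\delta_{\text{multi-class hinge}}\le2\delta.$$

Hence, tasks with arbitrarily many classes separate two representations at most twice as well as binary SVM tasks do.

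*Remark 2.2.* GULP, the Procrustes distance and the least squares stitching error depend only on the joint first and second moments of $(\Phi_1,\Phi_2)$. No such quantity determines $\delta$ up to logarithmic factors. Indeed, let $\Phi_2=0$ and let $\Phi_1$ be real-valued and symmetric with variance $p$. Then $\delta=\mathbb E|\Phi_1|$, which can equal $p$ as well as $\sqrt p$. The difference of the kernels does not suffice either. It equals $p$ for both of the constant pairs $(1,\sqrt{1-p})$ and $(\sqrt p,0)$, but the first has $\delta\le p$ and the second has $\delta=\sqrt p$.

### 2.2 One linear map for all tasks

In the definition of $\delta_L$, the new probe may depend on the task in an arbitrary way. We now require it to have the form $WA$, where $W$ is the old probe and $A:H_2\to H_1$ is a fixed contraction. Define
$$N(A):=\sup_m\sup_{\|W\|\le1}\mathbb E\,|W\Phi_1-WA\Phi_2|,\qquad \sigma:=\inf_{\|A\|_{\rm op}\le1}N(A).$$
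For every probe $W$ and every task that is 1-Lipschitz with respect to $|\cdot|$, we have
$$\|WA\|\le\|W\|\qquad\text{and}\qquad|\mathcal R_\ell(WA\Phi_2)-\mathcal R_\ell(W\Phi_1)|\le N(A)\,\|W\|. \tag{2}$$
Our main result says that this restriction costs only a logarithmic factor.

**Theorem 2.3.** *Let $\Phi_1,\Phi_2$ be representations. Then*
$$\delta\le\delta_\infty\le\sigma\le8\,\delta\Lambda\qquad\text{and}\qquad\delta_\infty\le3\,\delta\sqrt\Lambda.$$

In the classical randomization theorem, the two corresponding quantities are equal. For linear probes they are not, and Theorem 2.3 gives the exact order of the largest possible gap.

**Theorem 2.4.** *There are finite-dimensional representations on finite sets, with $\delta>0$ arbitrarily small, such that $\sigma\ge\delta\Lambda/108$. In these examples, $\delta$ and $\sigma$ vanish when $\Phi_1$ and $\Phi_2$ are interchanged.*

*Remark 2.5.* The gap is already visible on binary tasks. For a standard Gaussian vector $g$,
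$$|z|=\sqrt{\pi/2}\;\mathbb E_g|\langle g,z\rangle|\qquad\text{and}\qquad\mathbb E_g\|W^*g\|\le\|W\|. \tag{3}$$
With $\xi:=\Phi_1-A\Phi_2$, this gives $\sup_{\|w\|\le1}\mathbb E|\langle w,\xi\rangle|\ge\sqrt{2/\pi}\,N(A)$. For the labels $Y=\operatorname{sign}\langle w,\xi\rangle$, stitching raises the hinge risk of $w$ by exactly $\mathbb E|\langle w,\xi\rangle|$.

### 2.3 Computation and estimation

We first consider a given set of inputs. Let $\mathcal Z_n$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most one.

**Theorem 2.6.** *Let $Q$ be the empirical measure of $x_1,\dots,x_n$. Let the columns of $F_i$ be the vectors $\Phi_i(x_j)$ in orthonormal coordinates, and let $K_i:=F_i^\top F_i$.*

*(i) The number $n^2\sigma^2$ is the minimum of $\sum_jp_j$ over all $p\in\mathbb R^n$ and all matrices $A$ with*
$$\begin{pmatrix}\operatorname{diag}(p)&(F_1-AF_2)^\top\\F_1-AF_2&I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}\succeq0.$$
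*Every optimal $A$ satisfies $N(A)=\sigma$.*

*(ii) For $J\in\mathbb N$, define $\hat\delta\ge0$ by*
$$n^2\hat\delta^2:=\max_{\theta\in\{2^{-1},\dots,2^{-J}\}}\ \max_{Z\in\mathcal Z_n}\ \theta\,\Big\langle K_1-\frac{K_2}{1-\theta},\,Z\Big\rangle.$$
*Then $\hat\delta\le3\delta\sqrt\Lambda$ and $\delta\le\max\{\sqrt2\,\hat\delta,\,2^{-J/2}\}$.*

*(iii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\delta$ within any constant factor, given rational $F_1$ and $F_2$.*

By Theorem 2.1, parts (ii) and (iii) carry over to each of the five losses listed above. Their deficiencies can be approximated within a factor $O(\sqrt\Lambda)$ by $O(\Lambda)$ semidefinite programs, whereas any constant factor is NP-hard.

The next result shows that unlabeled samples suffice, both to estimate the deficiency and to learn the stitching map.

**Theorem 2.7.** *Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Let $\tau>0$ and $\varepsilon_n:=(6+2\sqrt\tau)/\sqrt n$. With probability at least $1-2e^{-\tau}$, replacing $Q$ by $Q_n$ changes each of $\delta$, $\delta_\infty$, $\sigma$ and $N(A)$ by at most $\varepsilon_n$, simultaneously for all contractions $A$. On this event, every solution $\hat A$ of the program in Theorem 2.6(i), extended by zero outside the span of the sample, satisfies*
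$$N(\hat A)\le8\,\delta\Lambda+2\varepsilon_n$$
*under $Q$. No estimator of $\delta$ or $\sigma$ has a worst-case error of smaller order than $n^{-1/2}$.*

## 3 Comparison of the predictions of probes

We now compare the predictions themselves. For $\gamma\ge0$, let $\mathcal T_\gamma$ be the class of tasks, with any number of outputs, for which $\ell(x,\cdot)$ is convex and 1-Lipschitz and, if $\gamma>0$, has a $1/\gamma$-Lipschitz gradient. The hinge and absolute losses yield tasks in $\mathcal T_0$, and the logistic loss yields tasks in $\mathcal T_4$. After division by $\sqrt2$, the multi-class hinge and cross-entropy losses yield tasks in $\mathcal T_0$ and $\mathcal T_{2\sqrt2}$, respectively.

For $\lambda>0$ and $\ell\in\mathcal T_\gamma$, let $W_i$ be the unique minimizer of
$$\mathcal R_\ell(W\Phi_i)+\frac\lambda2\|W\|^2, \tag{4}$$
and let $f_i:=W_i\Phi_i$. We define
$$d_{\lambda,\gamma}:=\sup_{\ell\in\mathcal T_\gamma}\|f_1-f_2\|_{L_2(Q)}.$$
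As a supremum of pseudometrics, this is a pseudometric on representations. It is the smallest bound on the difference of predictions that holds for the whole class. Although the individual probes have no closed form, the supremum can be computed exactly.

**Theorem 3.1.** *Let $Q$, $K_1$ and $K_2$ be as in Theorem 2.6, let $\lambda>0$ and $\gamma\ge0$, and put*
$$a_j:=\frac1{\lambda n}\begin{pmatrix}K_1e_j\\-K_2e_j\end{pmatrix},\qquad b_j:=\begin{pmatrix}e_j\\-e_j\end{pmatrix},\qquad j=1,\dots,n.$$
*For $\eta\ge0$, let*
$$v_\eta:=\max\Big\{\frac1n\sum_ja_j^\top Za_j\ :\ Z\in\mathcal Z_{2n},\ \ b_j^\top Z(a_j+\gamma b_j)\le\eta\ \text{ for all }j\Big\}.$$
*Then $d_{\lambda,\gamma}\le\sqrt{v_\eta}\le d_{\lambda,\gamma}+\sqrt{\eta/\lambda}$. In particular, $d_{\lambda,\gamma}^2=v_0$. For rational data, $d_{\lambda,\gamma}$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

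This distance can also be estimated from unlabeled data at a dimension-free rate.

**Theorem 3.2.** *Let $Q_n$ be as in Theorem 2.7, let $\lambda>0$ and $\gamma\ge0$. There is a constant $C_\lambda$, depending only on $\lambda$, such that*
$$\mathbb E\,|d_{\lambda,\gamma}(Q_n)-d_{\lambda,\gamma}(Q)|\le C_\lambda\,n^{-1/8}.$$

Finally, the two notions of closeness control each other.

**Theorem 3.3.** *Let $\bar\delta$ and $\bar\sigma$ be the maxima of $\delta$ and $\sigma$ over the two orders of $\Phi_1,\Phi_2$. Then, for all $\lambda>0$ and $\gamma\ge0$,*
$$\bar\delta^{\,2}\le\lambda\,d_{\lambda,\gamma}\le4\sqrt{\bar\sigma}\le12\sqrt{\bar\delta\ln(3/\bar\delta)}.$$

Thus, if two representations give nearly the same risk on all binary SVM tasks, they give nearly the same predictions on all convex Lipschitz tasks.

## 4 Discussion

We have extended the uniform comparison of representations from ridge regression to SVMs, logistic regression and multi-class classification. For risks, one deficiency governs all of these methods. It agrees with the error of the best linear stitching map up to a logarithmic factor of optimal order. For predictions, the worst case over a whole class of losses is a computable pseudometric.

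Two features of the definitions limit what the results say about a particular application. First, $\delta_L$ is the best constant for all radii together. The proof of Theorem 2.1 shows that it is exact at every radius for the absolute loss and at every $\rho\le1$ for the hinge loss. For a classification loss and one large radius, $\rho\,\delta_L$ is only an upper bound. Second, $d_{\lambda,\gamma}$ is exact for the class $\mathcal T_\gamma$, and it is only an upper bound for a single loss in that class.

Two quantitative questions remain open. We do not know whether a polynomial-time algorithm can improve on the order $\sqrt\Lambda$ in Theorem 2.6, and we do not claim that the exponent in Theorem 3.2 is optimal.

## A Auxiliary results regarding deficiencies and probes

We repeatedly use the minimax theorem of Sion (1958). It allows infimum and supremum to be interchanged for a separately continuous convex–concave function on two convex sets, one of which is compact. Balls of probes are compact in the weak topology.

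**Lemma A.1.** *Let $|\cdot|_\circ$ be the Euclidean norm or the maximum norm on $\mathbb R^m$, with dual norm $|\cdot|_*$. Then*
$$\sup_{\|W\|\le1}\inf_{\|V\|\le1}\mathbb E|W\Phi_1-V\Phi_2|_\circ=\sup_{|h|_*\le1}\big(\|T_1h\|-\|T_2h\|\big). \tag{5}$$
*Moreover, for every contraction $A$,*
$$N(A)^2=\sup_m\sup_{h\in\mathcal B_m}\sum_l\|T_1h^{(l)}-AT_2h^{(l)}\|^2. \tag{6}$$

*Proof.* By (1),
$$\mathbb E|W\Phi_1-V\Phi_2|_\circ=\sup_{|h|_*\le1}\big(\langle W,T_1h\rangle-\langle V,T_2h\rangle\big).$$
For (5), interchange $\inf_V$ and $\sup_h$, and then optimize over $V$ and $W$. For (6), put $V=WA$ and take the supremum over $W$ first. ∎

**Lemma A.2.** *We have $\delta_\infty\le3\delta\sqrt\Lambda$.*

*Proof.* Let $h\in\mathcal B_m$, let $g$ be standard Gaussian in $\mathbb R^m$, and put $h_g:=\langle g,h\rangle$. By (1), $\mathbb E_g\|T_ih_g\|^2=\|T_ih\|^2$. Clipping $h_g$ to $[-t,t]$ changes $T_ih_g$ by at most $e_g:=\mathbb E_X(|h_g(X)|-t)_+$. Applying the definition of $\delta$ to the clipped function gives
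$$\|T_1h_g\|\le\|T_2h_g\|+t\delta+2e_g.$$
Each $h_g(x)$ is centered Gaussian with variance at most one, so $\Pr(|h_g(x)|>s)\le e^{-s^2/2}$. By Jensen's inequality,
$$\mathbb E_ge_g^2\le\int_0^\infty2u\,e^{-(t+u)^2/2}\,du\le2e^{-t^2/2}.$$
Minkowski's inequality with respect to $g$ now yields $\delta_\infty\le t\delta+2\sqrt2\,e^{-t^2/4}$. For $t=2\sqrt\Lambda$, this is at most $\delta(2\sqrt\Lambda+1)\le3\delta\sqrt\Lambda$. If $\delta=0$, let $t\to\infty$. ∎

For $S_3=0$, the next statement is the lemma of Douglas (1966). The general case is closely related to the Fejér–Riesz factorization of quadratic matrix polynomials. We claim no novelty for it, but give a direct proof.

**Lemma A.3.** *Let $S_i:E\to E_i$, $i=1,2,3$, be linear maps between finite-dimensional Euclidean spaces such that $\|S_1h\|\le\|S_2h\|+\|S_3h\|$ for all $h\in E$. Then $S_1=AS_2+BS_3$ for some contractions $A$ and $B$.*

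*Proof.* The maps $AS_2+BS_3$ form a compact convex set. If it does not contain $S_1$, separation gives a linear map $Y:E_1\to E$ with
$$\operatorname{tr}(S_1Y)>\sup_{A,B}\operatorname{tr}(AS_2Y+BS_3Y)=\operatorname{tr}P_2+\operatorname{tr}P_3,$$
where $P_i:=(Y^*S_i^*S_iY)^{1/2}$.

Two positive semidefinite matrices can be diagonalized simultaneously by congruence. Hence there are a basis $(u_l)$ of $E_1$ consisting of unit vectors, not necessarily orthogonal, and numbers $\alpha_l,\beta_l\ge0$ with
$$P_2=\sum_l\alpha_lu_lu_l^\top,\qquad P_3=\sum_l\beta_lu_lu_l^\top.$$
Let $(g_l)$ be the dual basis. Then $\|S_2Yg_l\|=\|P_2g_l\|=\alpha_l$, and likewise $\|S_3Yg_l\|=\beta_l$. Therefore
$$\operatorname{tr}(S_1Y)=\sum_l\langle u_l,S_1Yg_l\rangle\le\sum_l(\alpha_l+\beta_l)=\operatorname{tr}P_2+\operatorname{tr}P_3,$$
a contradiction. ∎

To apply this lemma, we have to replace the supremum norm of $h$ by a single Euclidean norm. We construct one such norm for each dyadic scale and add their squares.

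**Lemma A.4.** *We have $\sigma\le\frac32\,\delta_\infty\sqrt{\log_2(8/\delta_\infty)}$.*

*Proof.* By (5) and the definition of $N$, both $\delta_\infty$ and $\sigma$ depend only on the joint law of $(\Phi_1,\Phi_2)$. They change by at most $\sum_i\mathbb E\|\Phi_i-\Phi_i'\|$ when each $\Phi_i$ is replaced by $\Phi_i'$. Approximating by simple functions, we may therefore assume that $\mathcal X=\{1,\dots,n\}$, that $Q$ has weights $q_j$, and that $H_1$ and $H_2$ are finite-dimensional.

Fix $\varepsilon\in(0,1]$ with $\varepsilon\ge\delta_\infty$. Let $G_i$ be the symmetric matrix with $\|T_ih\|^2=h^\top G_ih$ for $h\in\mathbb R^n$. If the values of a vector-valued $h$ have Gram matrix $Z$, then $\|T_ih\|^2=\langle G_i,Z\rangle$. By homogeneity, every $Z\succeq0$ satisfies
$$\sqrt{\langle G_1,Z\rangle}\le\sqrt{\langle G_2,Z\rangle}+\varepsilon\sqrt{\max_jZ_{jj}}.$$
Squaring gives, for every $s>0$,
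$$\langle G_1-(1+s)G_2,Z\rangle\le(1+1/s)\,\varepsilon^2\max_jZ_{jj}.$$
Apply the minimax theorem to $\{Z\succeq0:\operatorname{tr}Z=1\}$ and the simplex. It yields a probability vector $p^{(s)}$ with
$$G_1\preceq(1+s)G_2+(1+1/s)\,\varepsilon^2\operatorname{diag}(p^{(s)}).$$

Let $J:=\lceil\log_2(1/\varepsilon)\rceil$, $\mathcal S:=\{1,2^{-1},\dots,2^{-J}\}$ and $\nu:=q+\sum_{s\in\mathcal S}p^{(s)}$. For $h\in\mathbb R^n$, write
$$a:=\|T_1h\|,\qquad b:=\|T_2h\|,\qquad r:=\varepsilon\Big(\sum_j\nu_jh_j^2\Big)^{1/2}.$$
Then $\varepsilon b\le r$ by (1), and
$$a^2\le(1+s)b^2+(1+1/s)r^2\qquad\text{for all }s\in\mathcal S.$$
If $b\le r$, the choice $s=1$ gives $a^2\le b^2+br+2r^2$. If $b>r$, then $\varepsilon\le r/b<1$, so some $s\in\mathcal S$ lies in $[r/b,2r/b]$. This choice gives $a^2\le b^2+3br+r^2$. In both cases, $a\le b+\frac32r$.

Lemma A.3 with $S_3h:=\frac32\varepsilon(\sqrt{\nu_j}\,h_j)_j$ now provides a contraction $A$ such that
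$$\|T_1h-AT_2h\|^2\le\tfrac94\varepsilon^2\sum_j\nu_jh_j^2\qquad\text{for all }h\in\mathbb R^n.$$
Summing over the components of $h\in\mathcal B_m$ and using (6), we obtain
$$N(A)^2\le\tfrac94\varepsilon^2\sum_j\nu_j=\tfrac94\varepsilon^2(J+2)\le\tfrac94\varepsilon^2\log_2(8/\varepsilon).$$
Take $\varepsilon=\delta_\infty$, or let $\varepsilon\to0$ if $\delta_\infty=0$. ∎

Theorem 2.4 and the hardness result both rest on the following construction.

**Lemma A.5.** *Let $V\in\mathbb R^{n\times D}$ have rank $D$ and pseudoinverse $V^+$, and let $\Pi:=I-VV^+$. Let $M_1,M_2$ be contractions on $\mathbb R^D$, and let $0<\varepsilon\le(\sqrt n\,\|V^+\|_{\rm op})^{-1}$. On $\{1,\dots,n\}$ with the uniform distribution, define*
$$\Phi_i(j):=\tfrac12\big(\Pi e_j,\ \varepsilon M_iV^+e_j\big).$$
*Then $\Phi_1,\Phi_2$ are representations, and*
$$\frac{\varepsilon\omega}{2n}\le\delta\le\frac{\varepsilon\omega}{n},\qquad\text{where}\quad\omega:=\max_{|Va|_\infty\le1}\big(|M_1a|-|M_2a|\big).$$

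*Proof.* Both blocks of $2\Phi_i(j)$ have norm at most one. For $h\in[-1,1]^n$, put $z:=|\Pi h|$ and $a:=V^+h$. Then
$$2n\|T_ih\|=\sqrt{z^2+\varepsilon^2|M_ia|^2}.$$
Taking $h$ in the range of $V$ gives the lower bound.

For general $h$, we have $|Va|_\infty=|h-\Pi h|_\infty\le1+z$, and hence $|M_1a|-|M_2a|\le(1+z)\omega$. Also, $\varepsilon|M_ia|\le1$. On $[0,1]$, the function $x\mapsto\sqrt{z^2+x^2}$ is increasing with Lipschitz constant at most $\min\{1,1/z\}$. Thus
$$2n\big(\|T_1h\|-\|T_2h\|\big)\le\varepsilon\omega\,(1+z)\min\{1,1/z\}\le2\varepsilon\omega.\qquad∎$$

The last lemma describes which pairs of probes can come from a common task. For a pair $h=(h_1,h_2)\in\mathcal B_m^2$, define the functions
$$u_h:=\frac{(T_1h_1)\Phi_1-(T_2h_2)\Phi_2}{\lambda},\qquad s_h:=\langle h_1-h_2,u_h\rangle+\gamma|h_1-h_2|^2.$$

**Lemma A.6.** *(i) For every $\ell\in\mathcal T_\gamma$ with $m$ outputs, there is $h\in\mathcal B_m^2$ with $\lambda W_i=T_ih_i$ for $i=1,2$ and $s_h\le0$ almost surely. In particular, $f_1-f_2=u_h$ and $\|W_i\|\le1/\lambda$.*

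*(ii) For every $h\in\mathcal B_m^2$, there is $\ell\in\mathcal T_\gamma$ with $|f_1-f_2-u_h|\le\sqrt{\mathbb E(s_h)_+/\lambda}$ everywhere.*

*Proof.* The functional $\mathcal R_\ell$ is convex and continuous on $L_2(Q;\mathbb R^m)$. Its subgradients at $f$ are the functions $g$ with $g(x)\in\partial\ell(x,f(x))$ almost surely (Rockafellar, 1971). Hence $W$ minimizes (4) if and only if $\lambda W=-T_ig$ for such a subgradient $g$ at $W\Phi_i$. For $m=1$, compare the representer theorem of Christmann et al. (2009, Theorem 7).

(i) Let $g_i$ be these subgradients and put $h_i:=-g_i$. Lipschitz continuity gives $|h_i|\le1$. Monotonicity of the subdifferential if $\gamma=0$, and cocoercivity of the gradient if $\gamma>0$, give
$$\langle g_1-g_2,f_1-f_2\rangle\ge\gamma|g_1-g_2|^2.$$
This is the inequality $s_h\le0$.

(ii) Put $g_i:=-h_i$, $W_i^0:=T_ih_i/\lambda$ and $f_i^0:=W_i^0\Phi_i$. With $[g_1(x),g_2(x)]$ denoting the line segment, let $\ell(x,t)$ be
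$$\max_{g\in[g_1(x),g_2(x)]}\Big\{\langle g,t-f_1^0(x)\rangle-\frac\gamma2|g-g_1(x)|^2\Big\}$$
minus its value at $t=0$. As a function of $t$, this is the conjugate of a $\gamma$-strongly convex function whose domain lies in the unit ball. Hence $\ell\in\mathcal T_\gamma$, and its subgradients at $t$ are exactly the maximizers. At $t=f_1^0(x)$, the point $g_1(x)$ is a maximizer. Therefore $W_1=W_1^0$.

Next, write $\lambda W_2=-T_2g'$, where $g'(x)$ is a maximizer at $t=f_2(x)$. Its optimality condition gives
$$\langle f_1^0-f_2+\gamma(g'-g_1),\,g'-g_2\rangle\le0.$$
Since $g'-g_2=\theta(g_1-g_2)$ with $\theta(x)\in[0,1]$, we also have
$$\langle f_2^0-f_1^0+\gamma(g_1-g_2),\,g'-g_2\rangle=\theta s_h\le(s_h)_+.$$
Adding the two inequalities and dropping $\gamma|g'-g_2|^2$ yields $\langle f_2^0-f_2,g'-g_2\rangle\le(s_h)_+$. By (1),
$$\lambda\|W_2^0-W_2\|^2=\langle W_2^0-W_2,\,T_2(g'-g_2)\rangle\le\mathbb E(s_h)_+.$$
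The claim follows because $f_1-f_2-u_h=(W_2^0-W_2)\Phi_2$. ∎

## B Proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* Let $h:\mathcal X\to\mathbb R^m$ satisfy $\sum_l|h^{(l)}|\le1$, and let $\zeta$ be uniform on $\{-1,1\}^m$. Then $h_\zeta:=\langle\zeta,h\rangle\in\mathcal B_1$, so $\|T_1h_\zeta\|\le\|T_2h_\zeta\|+\delta$. Since $\mathbb E_\zeta\|T_ih_\zeta\|^2=\|T_ih\|^2$, Minkowski's inequality gives $\|T_1h\|\le\|T_2h\|+\delta$. By (5) for the maximum norm, every $W$ with $\|W\|\le\rho$ satisfies
$$\inf_{\|V\|\le\rho}\mathbb E|W\Phi_1-V\Phi_2|_\infty\le\rho\delta.$$
This proves $\delta_L\le c\delta$. The three scalar losses have $c=1$ and the two multi-class losses have $c=2$, which gives all the upper bounds.

For the lower bounds, fix $h\in\mathcal B_1$ and let $Y=\pm1$ with probabilities $(1\pm h(x))/2$. For the hinge loss, $\ell(x,t)=-h(x)t$ whenever $|t|\le1$. Hence $\mathcal R_{\ell,\rho}(\Phi_i)=-\rho\|T_ih\|$ for $\rho\le1$. The absolute loss with labels $\rho Y$ gives the same identity for every $\rho$. So both deficiencies are at least $\delta$.

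For the logistic loss, $\ell(x,t)=-h(x)t/2+\ln\cosh(t/2)$, and $0\le\ln\cosh(t/2)\le t^2/8$. Thus
$$\delta_{\rm logistic}\ge\tfrac12\big(\|T_1h\|-\|T_2h\|\big)-\rho/8,$$
and we let $\rho\to0$.

For $m=2$, the multi-class losses are the corresponding binary losses evaluated at $t_1-t_2$. The difference of the two rows of $W$ ranges over the ball of radius $\sqrt2\rho$. The deficiencies for $m=2$ are therefore $\sqrt2$ times the binary ones. ∎

*Proof of Theorem 2.3.* Choosing $V=WA$ in (5) gives $\delta_\infty\le\sigma$. Since $\log_2(8/\delta_\infty)\le\log_2(8/\delta)\le3\Lambda$, Lemmas A.2 and A.4 give
$$\sigma\le\tfrac32\cdot3\delta\sqrt\Lambda\cdot\sqrt{3\Lambda}\le8\delta\Lambda.\qquad∎$$

*Proof of Theorem 2.4.* We place a net of the sphere, a standard source of gaps for semidefinite relaxations (cf. Nemirovski et al., 1999), at each of $k$ different scales.

Fix $k\ge2$ and extend the standard basis of $\mathbb R^k$ to a maximal $\frac12$-separated subset of the unit sphere. By comparing volumes, this set has at most $5^k$ points. Let $V_0$ have these points as rows. Maximality gives $|a|\le2|V_0a|_\infty$ for all $a\in\mathbb R^k$.

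Let $V$ be block diagonal with $k$ copies of $V_0$. It has $D=k^2$ columns and $n\le10^k$ rows, all of unit length. Since $V^\top V\succeq I$, we have $\|V^+\|_{\rm op}\le1$. We apply Lemma A.5 with
$$\varepsilon:=n^{-1/2},\qquad\mu_b:=2^{-b},\qquad\eta:=2^{-k},$$
$$M_2:=\operatorname{diag}(\mu_1I_k,\dots,\mu_kI_k),\qquad M_1:=M_2+\eta I.$$

We first show that $\eta\le\omega\le9\eta$. A standard basis vector gives the lower bound. For the upper bound, let $a\ne0$ satisfy $|Va|_\infty\le1$. Its blocks have norms $t_b\le2$. Put $S:=|M_2a|$, so that $S^2=\sum_bt_b^2\mu_b^2$. Summing a geometric series, we find
$$\sum_bt_b^2\mu_b\le4\sum_{b:\,\mu_b\le S/2}\mu_b+\frac2S\sum_{b:\,\mu_b>S/2}t_b^2\mu_b^2\le6S.$$
Since $\eta\le\mu_b$ and $|M_1a|\ge S$,
$$|M_1a|-|M_2a|=\frac{\sum_bt_b^2(2\eta\mu_b+\eta^2)}{|M_1a|+|M_2a|}\le\frac{3\eta\cdot6S}{2S}=9\eta.$$
With $\kappa:=\eta/(2n^{3/2})$, Lemma A.5 gives $\kappa\le\delta\le18\kappa$. Hence $\delta\to0$ as $k\to\infty$. Also, $\kappa\ge\frac12\,64^{-k}$, so $\Lambda\le\ln6+k\ln64\le6k$.

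Now let $h(j)$ be the $j$th row of $V$, so that $h\in\mathcal B_D$. Its components satisfy $T_ih^{(l)}=\frac1{2n}(0,\varepsilon M_ie_l)$. For every contraction $A$ and every $l$,
$$\|T_1h^{(l)}-AT_2h^{(l)}\|\ge\|T_1h^{(l)}\|-\|T_2h^{(l)}\|=\kappa.$$
By (6),
$$\sigma\ge\sqrt D\,\kappa\ge k\delta/18\ge\delta\Lambda/108.$$
Finally, $\Phi_2$ is the image of $\Phi_1$ under the contraction $I\oplus M_2M_1^{-1}$. Both quantities therefore vanish in the reverse order. ∎

*Proof of Theorem 2.6.* Only the joint law of the representations matters, so repeated inputs may be treated as distinct points.

(i) Put $R:=F_1-AF_2$. By (6) and semidefinite duality, which applies because $Z=I/2$ is strictly feasible,
$$n^2N(A)^2=\max_{Z\in\mathcal Z_n}\langle R^\top R,Z\rangle=\min\Big\{\sum_jp_j:\operatorname{diag}(p)\succeq R^\top R\Big\}.$$
Compressing $A$ to subspaces that contain the feature vectors does not increase $N(A)$. Schur complements now give the stated program.

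(ii) For $a,b\ge0$, we have
$$(a-b)_+^2=\sup_{0<\theta<1}\theta\Big(a^2-\frac{b^2}{1-\theta}\Big),$$
with maximizer $\theta=1-b/a$ if $a>b>0$. Hence $n^2\delta_\infty^2=\sup_\theta\theta\,w(\theta)$, where
$$w(\theta):=\max_{Z\in\mathcal Z_n}\langle K_1-K_2/(1-\theta),Z\rangle.$$
The function $w$ is nonincreasing and takes values in $[0,n^2]$. Rounding $\theta\ge2^{-J}$ down to a power of two loses at most a factor of two, and smaller $\theta$ contribute at most $2^{-J}n^2$. Thus
$$\hat\delta^2\le\delta_\infty^2\le\max\{2\hat\delta^2,2^{-J}\},$$
and Theorem 2.3 yields the claim.

(iii) The width of a finite set $\mathcal P\subset\mathbb Q^D$ is $\min_{|a|=1}\max_{p,p'\in\mathcal P}\langle a,p-p'\rangle$. When $D$ is part of the input, it is NP-hard to approximate the width within any constant factor (Brieden, 2002; see also Varadarajan et al., 2007).

Let the rows of $V$ be all differences $p-p'$. We may assume that $V$ has rank $D$, since otherwise the width is zero. Apply Lemma A.5 with $M_1=I$, $M_2=0$ and $\varepsilon:=(n\sum_{l,j}|V^+_{lj}|)^{-1}$. The resulting feature vectors are rational and computable in polynomial time, and $\omega$ is the reciprocal of the width. An approximation of $\delta$ within a factor $C$ thus approximates the width within a factor $2C$. ∎

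*Proof of Theorem 2.7.* Let $\Psi:=(\Phi_1,\Phi_2)$, so that $\|\Psi\|\le\sqrt2$, and put
$$\Delta_\pm:=\sup_{\|u\|\le1}\pm(\mathbb E_Q-\mathbb E_{Q_n})|\langle u,\Psi\rangle|.$$
Let $\zeta_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb E\Delta_\pm\le\frac2n\,\mathbb E\Big\|\sum_j\zeta_j\Psi(X_j)\Big\|\le2\sqrt{2/n}.$$
Changing one observation changes $\Delta_\pm$ by at most $\sqrt2/n$. By the bounded differences inequality, both are at most $(2\sqrt2+\sqrt\tau)/\sqrt n$ with probability at least $1-2e^{-\tau}$.

If $\|W\|,\|V\|\le1$, the probe $(W,-V)$ on $H_1\oplus H_2$ has norm at most $\sqrt2$. By (3), for any number of outputs,
$$\big|(\mathbb E_Q-\mathbb E_{Q_n})|W\Phi_1-V\Phi_2|\big|\le\sqrt\pi\,\max\{\Delta_+,\Delta_-\}\le\varepsilon_n.$$
By (5) and the definitions, $\delta$, $\delta_\infty$, $N(A)$ and $\sigma$ arise from these expectations by taking suprema and infima. This proves the first claim. It also gives $N(\hat A)\le\sigma+2\varepsilon_n$, to which we apply Theorem 2.3.

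For the last claim, take $\mathcal X=\{0,1\}$, $\Phi_1(x)=x$ and $\Phi_2=0$. Then $\delta=\sigma=Q(\{1\})$, and the minimax error for a Bernoulli parameter has order $n^{-1/2}$. ∎

### B.2 Proofs for Section 3

*Proof of Theorem 3.1.* The matrices in $\mathcal Z_{2n}$ are exactly the Gram matrices of $2n$ vectors of norm at most one. Denote these vectors by
$$h_1(x_1),\dots,h_1(x_n),\,h_2(x_1),\dots,h_2(x_n).$$
Then
$$a_j^\top Za_j=|u_h(x_j)|^2,\qquad b_j^\top Z(a_j+\gamma b_j)=s_h(x_j).$$
If an input is repeated, we average the vectors over its copies. This preserves $u_h$ and, by convexity, the constraints. Lemma A.6(i) now gives $d_{\lambda,\gamma}^2\le v_0\le v_\eta$, and Lemma A.6(ii) gives $\sqrt{v_\eta}\le d_{\lambda,\gamma}+\sqrt{\eta/\lambda}$.

For the computational claim, take $\eta=\lambda\varepsilon^2/4$. The feasible set is bounded. It contains a ball around a small multiple of the identity, and the center and radius of this ball have polynomial encoding length. The ellipsoid method (Grötschel et al., 1988) therefore finds $v_\eta$ up to an error of $\varepsilon^2/4$ in polynomial time. ∎

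*Proof of Theorem 3.2.* Constants denoted by $C$ depend only on $\lambda$. For probes with $\|W_i\|\le1/\lambda$, put $u:=W_1\Phi_1-W_2\Phi_2$ and
$$\Gamma_Q:=\inf_{h\in\mathcal B_m^2}\Big\{\sum_i\|\lambda W_i-T_ih_i\|+\mathbb E_Q\big(\langle h_1-h_2,u\rangle+\gamma|h_1-h_2|^2\big)_+\Big\}.$$
Write each norm as a supremum, apply the minimax theorem, and minimize over $h$ pointwise. This gives
$$\Gamma_Q=\sup_{\|V_1\|,\|V_2\|\le1}\Big\{\lambda\sum_i\langle V_i,W_i\rangle+\mathbb E_Q\,\varphi(V_1\Phi_1,V_2\Phi_2,u)\Big\}, \tag{7}$$
where
$$\varphi(v_1,v_2,u):=\min_{|z_1|,|z_2|\le1}\Big\{\big(\langle z_1-z_2,u\rangle+\gamma|z_1-z_2|^2\big)_+-\sum_i\langle z_i,v_i\rangle\Big\}.$$
Let $\Delta$ be the supremum of $|(\mathbb E_Q-\mathbb E_{Q_n})F|$ over the functions $F=\varphi(V_1\Phi_1,V_2\Phi_2,u)$ and $F=|u|^2$, for all $m$ and all such $V_i,W_i$. We first show that $\mathbb E\Delta\le Cn^{-1/4}$.

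The function $\varphi$ is $\sqrt6$-Lipschitz. Projecting $z_1$ and $z_2$ onto the span of its three arguments does not increase the objective. So $\varphi$ depends only on the $3\times3$ Gram matrix $G$ of its arguments. Evaluating it at the columns of $G^{1/2}$ and using $\|G^{1/2}-G'^{1/2}\|_{\rm op}\le\|G-G'\|_{\rm op}^{1/2}$, we obtain
$$|\varphi(G)-\varphi(G')|\le C\|G-G'\|^{1/2}.$$
For $r\ge1$, the function $\varphi_r(G):=\inf_{G'\succeq0}\{\varphi(G')+r\|G-G'\|\}$ is therefore $r$-Lipschitz and within $C/r$ of $\varphi$.

The vector contraction inequality of Maurer (2016) states that, for an $r$-Lipschitz function $\varphi_r$ and independent random signs,
$$\mathbb E\sup_G\sum_j\zeta_j\varphi_r(G(X_j))\le\sqrt2\,r\;\mathbb E\sup_G\sum_{j,l}\zeta_{jl}\,G_l(X_j).$$
Here $l$ runs over the nine entries of $G$. With $\Psi=(\Phi_1,\Phi_2)$, each entry has the form $\langle U\Psi,U'\Psi\rangle=\langle U^*U',\Psi\otimes\Psi\rangle$, where $\|U^*U'\|\le C$ for every $m$. The right-hand side is thus at most $Cr\sqrt n$. The same argument applies to $-\varphi_r$ and to the entry $|u|^2$. Symmetrization gives $\mathbb E\Delta\le C(r/\sqrt n+1/r)$, and we take $r=n^{1/4}$.

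Now let $(Q',Q'')$ be $(Q,Q_n)$ or $(Q_n,Q)$. Let $W_1,W_2$ be the probes of any task in $\mathcal T_\gamma$ under $Q'$. Lemma A.6(i) gives $\Gamma_{Q'}=0$, so $\Gamma_{Q''}\le\Delta$ by (7). For every $\varepsilon>\Delta$, there is consequently a pair $h$ such that, under $Q''$,
$$|u-u_h|\le\varepsilon/\lambda\qquad\text{and}\qquad\mathbb E(s_h)_+\le\varepsilon+2\varepsilon/\lambda.$$
By Lemma A.6(ii),
$$d_{\lambda,\gamma}(Q'')\ge\|u\|_{L_2(Q'')}-C(\varepsilon+\sqrt\varepsilon)\ge\|u\|_{L_2(Q')}-\sqrt\Delta-C(\varepsilon+\sqrt\varepsilon).$$
Take the supremum over tasks, in both orders, and let $\varepsilon\downarrow\Delta$. This gives
$$|d_{\lambda,\gamma}(Q_n)-d_{\lambda,\gamma}(Q)|\le C(\Delta+\sqrt\Delta).$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.3.* For $h\in\mathcal B_1$, the task $\ell(x,t)=-h(x)t$ belongs to every $\mathcal T_\gamma$ and has $W_i=T_ih/\lambda$. Thus
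$$\lambda d_{\lambda,\gamma}\ge\lambda\,|\mathbb E[h(f_1-f_2)]|=\big|\|T_1h\|^2-\|T_2h\|^2\big|\ge\big(\|T_1h\|-\|T_2h\|\big)^2,$$
which proves the first inequality.

For the second, fix a task and a number $s>\bar\sigma$, and choose a contraction $A$ with $N(A)\le s$. Let $O_i$ be the minimum of (4). By (2) and $\|W_1\|\le1/\lambda$, the objective for $\Phi_2$ at $W_1A$ is at most $O_1+s/\lambda$. The same argument in the other order gives $O_1\le O_2+s/\lambda$. Strong convexity then yields
$$\frac\lambda2\|W_1A-W_2\|^2\le\frac{2s}\lambda.$$
Moreover, $|W_1(\Phi_1-A\Phi_2)|$ is bounded by $2/\lambda$ and has mean at most $s/\lambda$. Hence
$$\|f_1-f_2\|_{L_2(Q)}\le\frac{\sqrt{2s}+2\sqrt s}{\lambda}\le\frac{4\sqrt s}\lambda,$$
and we let $s\downarrow\bar\sigma$. The third inequality follows from Theorem 2.3, since $t\ln(3/t)$ is increasing on $[0,1]$. ∎

## References

Alain, G. and Bengio, Y. (2016). Understanding intermediate layers using linear classifier probes. arXiv:1610.01644.

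Bansal, Y., Nakkiran, P. and Barak, B. (2021). Revisiting model stitching to compare neural representations. *NeurIPS*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Boix-Adserà, E., Lawrence, H., Stepaniants, G. and Rigollet, P. (2022). GULP: a prediction-based metric between representations. *NeurIPS*. arXiv:2210.06545.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.

Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface*, 2.

Cortes, C., Mohri, M. and Talwalkar, A. (2010). On the impact of kernel approximation on learning accuracy. *AISTATS*.

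Darrin, M., Formont, P., Ben Ayed, I., Cheung, J. C. K. and Piantanida, P. (2024). When is an embedding model more promising than another? *NeurIPS*.

Ding, F., Denain, J.-S. and Steinhardt, J. (2021). Grounding representation similarity through statistical testing. *NeurIPS*.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 17.

Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harvey, S. E., Lipshutz, D. and Williams, A. H. (2024). What representational similarity measures imply about decodable information. arXiv:2411.08197.

Insulla, F., Huang, S. and Rosasco, L. (2025). Towards a learning theory of representation alignment. *ICLR*.

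Köhler, H. and Christmann, A. (2021). Total stability of SVMs and localized SVMs. arXiv:2101.12678.

Kornblith, S., Norouzi, M., Lee, H. and Hinton, G. (2019). Similarity of neural network representations revisited. *ICML*.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lenc, K. and Vedaldi, A. (2015). Understanding image representations by measuring their equivariance and equivalence. *CVPR*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Mukherjee, S. and Sriperumbudur, B. K. (2025). Uniform kernel prober. arXiv:2502.07369.

Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86.

Pietsch, A. (1967). Absolut p-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28.

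Rockafellar, R. T. (1971). Integrals which are convex functionals, II. *Pacific Journal of Mathematics*, 39.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.

van Rooyen, B. and Williamson, R. C. (2014). Le Cam meets LeCun: deficiency and generic feature learning. arXiv:1402.4884.

Varadarajan, K., Venkatesh, S., Ye, Y. and Zhang, J. (2007). Approximating the radii of point sets. *SIAM Journal on Computing*, 36.
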